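\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\Fc{\mathcal{F}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\BMO{\mathbb{H}^2_{\rm BMO}}

\title{Contracting on unverifiable performance with interacting Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the multi-Agent Holmstr\"om--Milgrom model of Elie and Possama\"i, with exponential utilities, linear drift, quadratic costs, unbounded efforts and linear relative performance concerns. We ask what the Principal can gain from information which the Agents share but on which she cannot contract. There are no messages, and the Principal selects the equilibrium. We assume that at least two Agents can influence a verifiable signal on which every Agent's Holmstr\"om--Milgrom piece rate is below $1/2$. If all outputs are verifiable and the Agents see each other's past efforts at one review date, we show that the Principal can get arbitrarily close to the first-best surplus up to that date. If she can verify only some linear aggregates, such as total output, and the piece rates on one of them add up to more than $1/2$, her value over a horizon $T$ is within $O(\log T)$ of her value with all outputs verifiable. Whenever linear contracts lose anything, they lose order $T$, and the order $\log T$ is exact. The threshold $1/2$ for the sum cannot be lowered. The main tool is a bounded non-positive terminal condition for which the initial values of the Agents' quadratic BSDE fill any given compact box of the open negative orthant.
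\end{abstract}

\noindent\textit{AMS 2020 subject classification:} 91B41, 91B43, 91A15, 60H10\\
\textit{JEL classification:} C73, D82, D86, J33, M52

\section{Introduction}

People who work together usually know more about each other than their employer can prove. They see who works and whose project succeeds, and they compare themselves accordingly, while a wage can depend only on what appears in the accounts. When the accounts show nothing but total output, this is the team problem of Holmstr\"om \cite{holm}.

\vspace{0.5em}
In continuous time, the reference model is that of Holmstr\"om and Milgrom \cite{hm}, in which the optimal contract is linear. Koo, Shim and Sung \cite{koo} extended it to teams. Elie and Possama\"i \cite{ep} treated Agents who can help or hinder one another and who care about their relative performance. They related the Nash equilibria of the Agents to a multidimensional quadratic backward stochastic differential equation (BSDE), and found that the optimal contract is again linear. Their contract uses the output of every project, both to measure effort and to cancel the Agents' comparisons. Their Principal therefore verifies everything that the Agents see.

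\vspace{0.5em}
Economists know two ways of using information which is observable but not verifiable. One is to ask for reports, as in Ma \cite{ma} and Moore and Repullo \cite{mr}. The other is to let the Agents discipline each other. This works with an infinite horizon, as in Che and Yoo \cite{cy}, or when the last period has several equilibria, as in Beno\^it and Krishna \cite{bk}. Arya, Fellingham and Glover \cite{afg} showed in a two-period model that a Principal may create such a multiplicity on purpose, and we use their idea. At first sight it cannot apply to the linear-quadratic Brownian model. The horizon is finite, the instantaneous game has dominant strategies, and the Principal may be unable to tell who moved her signal. Indeed, we show in Proposition \ref{prop:lin} that no equilibrium with bounded sensitivities to output does better than the best linear contract.

\vspace{0.5em}
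We prove that the Principal can nevertheless use this information. We work with linear drift, quadratic costs, unbounded efforts and linear comparisons, and we let her select the equilibrium. We assume that two Agents can influence a verifiable signal on which all the Holmstr\"om--Milgrom piece rates are below $1/2$. The bound on the rates can always be met if wages may be indexed on an extraneous Brownian motion (Remark \ref{rem:garble}). We obtain two results.

\vspace{0.5em}
First, let all outputs be verifiable, and let the Agents learn each other's past efforts at a date $t_0<T$. The value of the Principal is then exactly the first-best surplus on $[0,t_0]$ plus the second-best surplus on $[t_0,T]$ (Theorem \ref{th:peer}). The cost of moral hazard thus vanishes as $t_0$ approaches $T$.

\vspace{0.5em}
Second, let efforts be hidden, and let only some linear aggregates of the outputs be verifiable. If the piece rates on one aggregate add up to more than $1/2$, the Principal loses only $O(\log T)$ relative to the value found in \cite{ep} (Theorem \ref{th:main}). Unless the optimal contract of \cite{ep} is itself verifiable, this order is exact and linear contracts lose order $T$. For each value of the sum in $(0,1/2)$ there are firms in which every contract loses order $T$ (Proposition \ref{prop:sharp}).

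\vspace{0.5em}
Mathematically, both results exploit the ill-posedness of the Agents' BSDE. Quadratic systems may have no solution, see Frei and dos Reis \cite{fdr}. Positive results need extra structure, see for instance Xing and \v Zitkovi\'c \cite{xz} and Jackson \cite{jack}. The closest work is that of Wang \cite{wang}, who studies our generator for two players and one Brownian motion. It proves existence for all bounded terminal conditions and, outside a critical curve of parameters, obtains by bifurcation a bounded terminal condition with several solutions. The explicit solution of Lemma \ref{lem:gate} is the segment formula of \cite[Lemma 2.3]{wang}, and the mixing of solutions that we use also appears there. A Principal needs much more than multiplicity. She needs arbitrarily severe punishments for any number of Agents, at almost no cost when they are not used. Theorem \ref{th:fine} provides them through a single non-positive contract whose equilibrium payoffs fill $[-r,-\eps]^N$. The proof relies on a large deviations effect: an Agent who has more to lose from a rare fine works harder to avoid it, and so protects his colleague. We amplify this effect and feed it back into itself.

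\vspace{0.5em}
Section \ref{sec:model} sets up the model and Section \ref{sec:fine} constructs the fine. Section \ref{sec:peer} treats observed efforts, and Section \ref{sec:second} treats unverifiable outputs.

\vspace{1em}
\noindent{\bf Notations:} We write $|\cdot|$ for the Euclidean norm of vectors and matrices, $\mathbf e_1,\dots,\mathbf e_N$ for the canonical basis of $\R^N$, and $\1:=\sum_i\mathbf e_i$. Inequalities between vectors are coordinatewise. A $d\times N$ matrix $z$ has columns $z^1,\dots,z^N$, and $\bar z:=\sum_iz^i$. The positive constants $c$ and $C$ may change from line to line.

The space $\BMO$ consists of the predictable $Z$ for which $\E[\int_\tau^T|Z_t|^2dt\,|\,\Fc_\tau]$ is bounded uniformly over stopping times $\tau$. The stochastic exponential of the Brownian integral of such a process is a martingale. The associated change of measure preserves $\BMO$, with equivalent norms \cite[Theorems 2.3 and 3.6]{kaz}.

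We use two facts on the relative entropy $\mathcal H$. If $W$ is a Brownian motion and $\vartheta$ is adapted, the law of $W+\int_0^\cdot\vartheta_tdt$ has entropy at most $\frac12\E\int_0^T|\vartheta_t|^2dt$ with respect to Wiener measure \cite[Proposition 1]{lehec}. Moreover
\begin{equation}\label{eq:ent}
\E^{\Q}[\psi]\leq\mathcal H(\Q|\Q')+\log\E^{\Q'}[e^\psi],\quad\text{and hence}\quad \Q[A]\log\frac1{\Q'[A]}\leq\mathcal H(\Q|\Q')+\log2.
\end{equation}

\section{Formulation of the problem}\label{sec:model}

\subsection{The firm and the objective functions}

Let $X$ be a $d$-dimensional Brownian motion on $[0,T]$ under $\P$, with completed filtration $(\Fc_t)$. It represents the outputs of the firm, once a constant invertible volatility matrix has been removed by a change of coordinates. There are $N\geq2$ Agents, who all observe $X$. Agent $i$ chooses a predictable effort $a^i$ with values in a Euclidean space, and acts on the drift through a constant matrix $B_i$. We set $K_i:=B_iB_i^\top$.

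A profile $a$ is admissible if $\int_0^T|a_t|^2dt<\infty$ a.s. and $\mathcal E(\int_0^\cdot\sum_iB_ia^i_t\cdot dX_t)$ is a martingale. This density defines a measure $\P^a$, under which $W^a:=X-\int_0^\cdot\sum_iB_ia^i_tdt$ is a Brownian motion.

A contract is an $\Fc_T$-measurable vector $\xi\in\R^N$. The certainty equivalents of Agent $i$ and of the Principal are
\begin{align*}
J_i&:=-\frac1{R_i}\log\E^{\P^a}\Big[\exp\Big(-R_i\Big(\xi^i+\gamma^i\cdot X_T-\frac12\int_0^T|a^i_t|^2dt\Big)\Big)\Big],\\
J_P&:=-\frac1{R_P}\log\E^{\P^a}\big[\exp\big(-R_P(\pi\cdot X_T-\1\cdot\xi)\big)\big].
\end{align*}
Here $R_i,R_P>0$ are the risk aversions, $\pi\in\R^d$ gives the revenue, and the $d\times N$ matrix $\gamma$ describes how the Agents compare themselves. Reservation certainty equivalents are normalized to $0$. A Nash equilibrium is an admissible profile from which no Agent has a profitable admissible deviation.

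\subsection{Nash equilibria and multidimensional quadratic BSDEs}

For $y\in\R^N$ and a $d\times N$ process $Z\in\BMO$, define
\begin{equation}\label{eq:Y}
Y^{y,Z}_t:=y-\int_0^tf(Z_s)ds+\int_0^tZ_s^\top dX_s,\qquad f^i(z):=z^i\cdot\sum_{j=1}^NK_jz^j-\frac12z^i\cdot(K_i+R_iI)z^i.
\end{equation}

\begin{Definition}
A regular equilibrium of $\xi$ is a pair $(y,Z)\in\R^N\times\BMO$ such that $Y_T^{y,Z}=\xi+\gamma^\top X_T$ and the efforts $a^i:=B_i^\top Z^i$ form a Nash equilibrium.
\end{Definition}

This is the class of BSDE solutions used in \cite[Section 4.1]{ep}. We do not impose the further requirement of \cite[Section 2.3]{ep} that the costs have exponential moments of all orders, either on equilibria or on deviations.

Let Agent $i$ play $\alpha$ while the others keep their efforts $B_j^\top Z^j$, and let $W^\alpha$ be the corresponding Brownian motion. With $Y:=Y^{y,Z}$, completing the square gives
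\begin{equation}\label{eq:G}
G_t:=e^{-R_i\left(Y^i_t-\frac12\int_0^t|\alpha_s|^2ds\right)}=e^{-R_iy^i}\,\mathcal E\Big(-R_i\int_0^\cdot Z^i_s\cdot dW^\alpha_s\Big)_t\,e^{\frac{R_i}2\int_0^t|\alpha_s-a^i_s|^2ds}.
\end{equation}
For $\alpha=a^i$ this is a martingale, so that $J_i=y^i$. The next lemma deals with the other deviations.

\begin{Lemma}\label{lem:verif}
Let $Z=Z'+Z''$, where $Z'$ is bounded, $Z''\in\BMO$, and for some constant $C$
$$\int_0^T|Z''_s|ds\leq C,\qquad Y_T^{0,Z''}-Y_t^{0,Z''}\leq C\1,\quad t\in[0,T].$$
Then $(y,Z)$ is a regular equilibrium of the contract $Y^{y,Z}_T-\gamma^\top X_T$.
\end{Lemma}

\begin{proof}
By \eqref{eq:G}, $G$ is a local submartingale under the deviation measure. We must show that $\E[G_T]\geq G_0$ under this measure, and we may assume $\E[G_T]<\infty$. We have $|f(Z)-f(Z'')|\leq C(1+|Z''|)$ and $Z'^i\cdot B_i\alpha-\frac12|\alpha|^2\leq C$. Hence, for every stopping time $\tau$,
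$$Y^i_T-Y^i_\tau-\frac12\int_\tau^T|\alpha_s|^2ds\leq C+\int_\tau^TZ'^i_s\cdot dW^\alpha_s.$$
Jensen's inequality gives $G_\tau\leq e^{R_iC}\E[G_T|\Fc_\tau]$. So $G$ is of class (D), and is a true submartingale.
\end{proof}

\subsection{The contracting setting for the Principal}

Let $H\neq\{0\}$ be a subspace of $\R^d$, let $\Pi$ be the orthogonal projection on $H$, and put $\Pi^\perp:=I-\Pi$. A contract is \emph{verifiable} if it is a measurable function of the path of $\Pi X$. The value of the Principal is
$$V(T):=\sup\big\{J_P:\ \xi\text{ verifiable},\ (y,Z)\text{ a regular equilibrium of }\xi,\ y\geq0\big\}.$$
Put $p:=\pi+\bar\gamma$ and
\begin{gather*}
\beta(z):=p\cdot\sum_jK_jz^j-\frac12\sum_iz^i\cdot(K_i+R_iI)z^i-\frac{R_P}2|p-\bar z|^2,\\
\hat b(z):=\sum_jK_jz^j-R_P(p-\bar z).
\end{gather*}
The function $\beta$ is strongly concave. We denote by $z^\star$ its maximizer and by $\beta^\star$ its maximum.

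Let $\widehat\P$ be the measure under which $X$ has drift $\hat b(Z)$, with Brownian motion $\widehat W$. The Principal receives $p\cdot X_T-\1\cdot Y_T$, which equals
$$-\1\cdot y+\int_0^T\Big(\beta(Z_t)+\frac{R_P}2|p-\bar Z_t|^2\Big)dt+\int_0^T(p-\bar Z_t)\cdot dW^a_t.$$
Therefore
\begin{equation}\label{eq:JP}
J_P=-\1\cdot y-\frac1{R_P}\log\widehat\E\Big[e^{-R_P\int_0^T\beta(Z_t)dt}\Big].
\end{equation}
By Jensen's inequality,
\begin{equation}\label{eq:loss}
J_P\leq T\beta^\star-\1\cdot y-\frac{\min_iR_i}2\,\ell,\qquad\ell:=\widehat\E\int_0^T|Z_t-z^\star|^2dt.
\end{equation}
When $H=\R^d$, the choice $(y,Z)=(0,z^\star)$ gives $V(T)=T\beta^\star$. This is the optimal linear contract of \cite[Section 4.2]{ep}.

For a unit vector $h\in H$, we call
$$\lambda_i(h):=\frac{h\cdot K_ih}{h\cdot K_ih+R_i}$$
the \emph{piece rate} of Agent $i$ on the signal $h\cdot X$. It is the slope that the risk-neutral Principal of \cite{hm} would offer him if this signal were the only output.

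\begin{Assumption}\label{ass:A}
There is a unit vector $h\in H$ such that $\lambda_i(h)<1/2$ for all $i$, and $\lambda_i(h)>0$ for at least two Agents, say $1$ and $2$.
\end{Assumption}

\begin{Remark}\label{rem:garble}
Suppose that $h_1\cdot K_ih_1>0$ for $i=1,2$ and some $h_1\in H$. Suppose also that wages can be indexed on an extraneous Brownian motion, that is, $H$ contains some $h_0\neq0$ with $K_ih_0=0$ for all $i$. Then Assumption \ref{ass:A} holds whatever the risk aversions: normalize $h_0+th_1$ for a small $t>0$.
\end{Remark}

\section{A fine with many equilibria}\label{sec:fine}

This section concerns only equation \eqref{eq:Y}, so that $\gamma$ and $\pi$ play no role.

\begin{Definition}
A scheme with set of values $E\subset\R^N$ is a verifiable contract $\Phi$ on $[0,1]$, together with a measurable family $(Z^y)_{y\in E}$ such that $Y_1^{y,Z^y}=\Phi$ for every $y\in E$. We require that $\sup_t|Y_t^{y,Z^y}|$, the $\BMO$ norm of $Z^y$, and $\int_0^1|Z^y_t|dt$ be bounded by a constant independent of $y$.
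\end{Definition}

By Lemma \ref{lem:verif}, every value is an equilibrium payoff of $\Phi$ when $\gamma=0$. Our aim is the following result.

\begin{Theorem}\label{th:fine}
Let Assumption \ref{ass:A} hold. For all $0<\eps<r$, there is a scheme $\Phi\leq0$ with set of values $[-r,-\eps]^N$.
\end{Theorem}

Since $f$ is homogeneous of degree two, Brownian scaling lets us run a scheme on the increments of $X$ over any interval $[s,s+\delta]$, with any $\Fc_s$-measurable value in $E$. The first two bounds are unchanged, and the third is multiplied by $\sqrt\delta$. Constants are schemes. When schemes are run one after the other, their contracts add up and so do their values.

\subsection{Contracts with two outcomes}

Fix a unit vector $h\in H$, and put $S:=h\cdot X$, $\theta_i:=h\cdot K_ih+R_i$ and $\lambda:=(\lambda_i(h))_{1\leq i\leq N}$. With $Z^i=\zeta^ih/\theta_i$ and $U^i:=\theta_iY^i$, equation \eqref{eq:Y} becomes
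\begin{equation}\label{eq:U}
dU^i_t=\zeta^i_t\,(dS_t-\lambda\cdot\zeta_t\,dt)+\frac12(\zeta^i_t)^2dt.
\end{equation}
The drift of $S$ under $\P^a$ is $\lambda\cdot\zeta$, so each $e^{-U^i}$ is a local $\P^a$-martingale. For the rest of this section, wages and values are expressed in the units of $U$.

For $u,v\in\R^N$ and $q,\mu\in[0,1]$, define
\begin{gather*}
w^i(q):=-\log\big((1-q)e^{-u^i}+qe^{-v^i}\big),\qquad F(q):=\frac{\int_0^qe^{2\lambda\cdot w(x)}dx}{\int_0^1e^{2\lambda\cdot w(x)}dx},\\
m_\mu(u,v):=w\big(F^{-1}(\mu)\big).
\end{gather*}

\begin{Lemma}\label{lem:gate}
Let $A:=\{S_1>x_0\}$ have probability $\mu$, and let $\mu_t:=\P[A|\Fc_t]$. Then $U_t:=m_{\mu_t}(u,v)$ solves \eqref{eq:U}, starts from $m_\mu(u,v)$ and ends at $u1_{A^c}+v1_A$. The three bounds required of a scheme hold uniformly in $\mu$ and in $(u,v)$ in a compact set.
\end{Lemma}

\begin{proof}
Put $q_t:=F^{-1}(\mu_t)$, and let $\sigma_t$ be its volatility, so that $\zeta_t=w'(q_t)\sigma_t$. Since $F(q_t)$ is a martingale and $F''=2(\lambda\cdot w')F'$, we have $dq_t=\sigma_t(dS_t-\lambda\cdot\zeta_tdt)$. As $(w^i)''=((w^i)')^2$, It\^o's formula gives \eqref{eq:U}. The derivative of $w\circ F^{-1}$ is bounded, locally uniformly in $(u,v)$. The martingale $\mu_t$ lies in $[0,1]$ and has volatility at most $(1-t)^{-1/2}$. The bounds follow.
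\end{proof}

Consequently, let $\Phi_0$ and $\Phi_1$ be schemes with values $u$ and $v$, and let $A$ be decided before they start. Then $\Phi_01_{A^c}+\Phi_11_A$ is a scheme with value $m_\mu(u,v)$. We now compute this value when the stakes are large and $A$ is rare. From here on, $h$ is given by Assumption \ref{ass:A}.

\begin{Lemma}\label{lem:laplace}
Let $b>0$, and let $u_L/L\to u$ and $v_L/L\to v$ as $L\to\infty$. Fix $j$, and put $\Delta:=u-v$ and $D:=\max_{k\neq j}(\Delta^k)^+$. Assume that $\min(b,\Delta^j)\geq D$ and that $\Delta$ has at most one negative coordinate. Then there is $s_0\geq b$, which does not depend on $\Delta^j$, with the following properties.
\begin{itemize}
\item[$(i)$] For the pair $(u_L,v_L)$, we have $F^{-1}(e^{-Lb})=e^{-Ls^\star+o(L)}$ with $s^\star\geq b$. Moreover $s^\star=s_0$ if $\Delta^j\geq s_0$, and $s^\star>\Delta^j$ otherwise.
\item[$(ii)$] The $k$th coordinate of $L^{-1}m_{e^{-Lb}}(u_L,v_L)$ tends to $u^k$ if $k\neq j$, and to $\min(u^j,v^j+s_0)$ if $k=j$.
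\item[$(iii)$] If $\Delta^k=0$ for all $k\notin\{i,j\}$, where $i\neq j$, then
$$s_0=\frac b{1-2\lambda_j}+\chi_{ij}(\Delta^i)^+,\qquad\chi_{ij}:=\min\Big(1,\frac{2\lambda_i}{1-2\lambda_j}\Big).$$
\end{itemize}
\end{Lemma}

\begin{proof}
Substitute $q=(1+e^{Ls})^{-1}$, with $s\in\R$. Uniformly in $s$,
\begin{equation}\label{eq:wL}
w^k(q)=L\big(u^k+s^+-\max(s,\Delta^k)\big)+o(L),\qquad|dq/ds|=e^{-L|s|+o(L)}.
\end{equation}
In the variable $s$, the measure $dF$ thus has a density proportional to $e^{L\phi(s)+o(L)}$, where
$$\phi(s):=\begin{cases}2\sum_k\lambda_k\min(s,(\Delta^k)^+)-s,&s\geq0,\\ 2\sum_k\lambda_k\min(|s|,(\Delta^k)^-)-|s|,&s<0.\end{cases}$$
For $s<0$ the sum has at most one non-zero term, and $2\lambda_k<1$, so that $\phi(s)<0=\phi(0)$. On $[D,\infty)$, the function $\phi$ is strictly decreasing. Its maximum is therefore attained on $[0,D]$, and does not depend on $\Delta^j$. Since $\phi(s)\leq C-|s|$, Laplace's method gives
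$$L^{-1}\log F\big((1+e^{Ls})^{-1}\big)\longrightarrow\max_{[s,\infty)}\phi-\max\phi,\qquad s\geq0.$$
On $[0,\infty)$, $\phi$ is concave with slope at least $-1$. The limit above therefore crosses the level $-b$ at a single point $s^\star\geq b$, and $F^{-1}(e^{-Lb})=e^{-Ls^\star+o(L)}$. Set
$$s_0:=\frac{b+2\sum_{k\neq j}\lambda_k(\Delta^k)^+-\max\phi}{1-2\lambda_j}\geq b.$$
For $s\in[D,\Delta^j]$ we have $\phi(s)=\max\phi-b+(1-2\lambda_j)(s_0-s)$, which proves $(i)$.

By \eqref{eq:wL}, the $k$th coordinate in $(ii)$ tends to $\min(u^k,v^k+s^\star)$, and $(ii)$ follows from $(i)$. In case $(iii)$, $\max\phi=(2\lambda_i+2\lambda_j-1)^+(\Delta^i)^+$, which gives the stated formula.
\end{proof}

\subsection{Passing a stake from one Agent to another}

A \emph{circuit} is a finite rooted binary tree. Each internal node carries a number $b>0$ and has a first and a second child. Each leaf carries either a constant $c\in\R^N$ or the label ``input''.

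Given $L>0$ and $x\in\R^N$, assign $Lc$ to a constant leaf and $Lx$ to an input leaf. Assign $m_{e^{-Lb}}(u,v)$ to a node whose first and second children have been assigned $u$ and $v$. We denote the vector assigned to the root by $L\Psi_L(x)$. The map $\Psi_L$ is continuous. If all the constants lie in the plane $\mathcal P_{ij}$ spanned by $\mathbf e_i$ and $\mathbf e_j$, then $\Psi_L$ maps this plane into itself.

\begin{Lemma}\label{lem:relay}
Let $i\neq j$, $M>0$ and $n\geq1$. There is a circuit with constants in $\mathcal P_{ij}$, whose root has a constant leaf as first child, such that
$$\Psi_L(x_L)\longrightarrow\min(1,n\chi_{ij}x^i)\,\mathbf e_j\quad\text{whenever}\quad x_L\longrightarrow x\in\mathcal P_{ij}\cap[-M,M]^N.$$
\end{Lemma}

\begin{proof}
Write the points of $\mathcal P_{ij}$ as pairs $(u^i,u^j)$, and put $\chi:=\chi_{ij}$. By Lemma \ref{lem:laplace}, a node acts in the limit as
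$$u\lhd_bv:=\Big(u^i,\ \min\Big(u^j,\ v^j+\frac b{1-2\lambda_j}+\chi(u^i-v^i)^+\Big)\Big),$$
provided that $\min(b,u^j-v^j)\geq(u^i-v^i)^+$. For a large constant $M'$, define
$$v_0:=(-M,-M'),\qquad v_{k+1}:=(-M,0)\lhd_{2M}(x\lhd_{2M}v_k),\quad0\leq k<n.$$
Each operation raises the second coordinate by a bounded amount. For $M'$ large, this coordinate therefore stays below $-3M$. The proviso then holds at each node, and each minimum is attained by its second argument. By induction,
$$v_n=(-M,\ -M'+nc_0+n\chi x^i),\qquad c_0:=\frac{4M}{1-2\lambda_j}+\chi M.$$
Take as root $(0,1)\lhd_bv_n$, with $b:=(1-2\lambda_j)(M'-nc_0-\chi M)$. For $M'$ large we have $b\geq M$, and the result is $(0,\min(1,n\chi x^i))$.
\end{proof}

\subsection{Proof of Theorem \ref{th:fine}}

\noindent{\bf Step 1: a circuit with two fixed points.} Since $\lambda_1,\lambda_2>0$, we can choose $n$ with $n\chi_{12}\geq2$ and $n\chi_{21}\geq2$. Take the circuit of Lemma \ref{lem:relay} for $(i,j)=(1,2)$ and $M=2$. Substitute it for each input leaf of the circuit for $(i,j)=(2,1)$ and $M=2n$. For the resulting circuit,
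$$\Psi_L(x)\longrightarrow\Psi(x):=\min(1,n^2\chi_{12}\chi_{21}x^1)\,\mathbf e_1.$$
The convergence holds along every convergent sequence of inputs in $\mathcal P_{12}\cap[-2,2]^N$, so it is uniform on this square. The map $x\mapsto x-\Psi(x)$ vanishes at $0$ and at $\mathbf e_1$. Near each of these points it is an invertible affine map of $\mathcal P_{12}$. By Brouwer's theorem, for large $L$ the map $\Psi_L$ has fixed points $x^0_L\to0$ and $x^1_L\to\mathbf e_1$.

\vspace{0.5em}
\noindent{\bf Step 2: a scheme with two values.} Place a token at the root, and move it once in each interval $[1-2^{1-k},1-2^{-k}]$, $k\geq1$. From a node carrying $b$, it goes to the second child if the increment of $S$ over the interval lies in its upper tail of probability $e^{-Lb}$. Otherwise it goes to the first child. On reaching an input leaf, it returns at once to the root. On reaching a constant leaf $c$, it stops, and the contract pays $\Theta_L:=Lc$.

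The first child of the root is a constant leaf. Hence the token stops a.s., and the conditional expectation of the number of remaining moves is bounded.

Take either fixed point as the input $x$. The vector assigned to an input leaf then equals the vector assigned to the root. The solutions of Lemma \ref{lem:gate} along the path of the token therefore join into a continuous bounded solution of \eqref{eq:U}, which goes from $Lx$ to $\Theta_L$. Each move contributes a bounded conditional expectation to $\int|\zeta|^2dt$, so $\zeta\in\BMO$. Also $\int_0^1|\zeta_t|dt\leq C_L\sum_k2^{-k/2}$. Thus $\Theta_L$ is a scheme with the two values $Lx^0_L$ and $Lx^1_L$.

Put $\Theta^1_L:=\Theta_L$. For $j\neq1$, attach $\Theta_L$ to the input leaves of the circuit of Lemma \ref{lem:relay} for the pair $(1,j)$, with $M=1$ and $n\chi_{1j}\geq1$. We obtain, for every $j$, a scheme $\Theta^j_L$ with two values of the form $o(L)$ and $L\mathbf e_j+o(L)$. Its wages are $L$ times the constants of fixed circuits, so $\Theta^j_L\leq LD\1$ for some $D>0$ independent of $L$.

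\vspace{0.5em}
\noindent{\bf Step 3: a fine for Agent $j$.} Let $b:=D+1$, and let $s_0$ be the number given by Lemma \ref{lem:laplace} when $\Delta^k=D$ for all $k\neq j$. Define $c\in\R^N$ by $c^k:=D$ for $k\neq j$ and $c^j:=s_0+\frac12$. With a preliminary event $A$ of probability $e^{-Lb}$, set
$$\Phi^j_L:=1_A\,(\Theta^j_L-Lc)\leq0.$$
This scheme has two values, which correspond to $u=0$ and to $\Delta=c-\mathbf e_j$ or $\Delta=c$ in Lemma \ref{lem:laplace}. Their coordinates are
$$-\log\big(1-q_L+q_Le^{L\Delta^k+o(L)}\big),\qquad q_L=e^{-Ls^\star+o(L)}.$$
Since $s^\star\geq b>D$, the coordinates $k\neq j$ tend to $0$ in both cases. If $\Delta^j=s_0-\frac12$, then $s^\star>\Delta^j$, and the $j$th coordinate tends to $0$ as well. If $\Delta^j=s_0+\frac12$, then $s^\star=s_0$, and it tends to $-\infty$.

\vspace{0.5em}
\noindent{\bf Step 4: filling the box.} Run $\Phi^1_L,\dots,\Phi^N_L$ one after the other, with $L$ large. Their sum $\Phi\leq0$ has values $u_\sigma$, $\sigma\in\{0,1\}^N$, such that
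$$u^j_\sigma>-\theta_j\eps\ \text{ if }\sigma_j=0,\qquad u^j_\sigma<-\theta_jr\ \text{ if }\sigma_j=1.$$
Let $y\in[-r,-\eps]^N$. Take two of these values whose indices differ only in $\sigma_N$. The curve $w$ which joins them has exactly one point $w(q)$ with $N$th coordinate $\theta_Ny^N$. Its other coordinates lie between those of the endpoints, so they satisfy the same inequalities.

Apply Lemma \ref{lem:gate} with $\mu=F(q)$ on a preliminary interval, and continue with the same contract $\Phi$ on both branches. The point $w(q)$ becomes a value, and the contract does not depend on $\mu$. Repeat this for the coordinates $N-1,\dots,1$, on further preliminary intervals. We reach the value $(\theta_jy^j)_j$, which is $y$ in the original units. All these choices are continuous in $y$, and the bounds are uniform. \qed

\section{The first-best under peer monitoring}\label{sec:peer}

In this section $H=\R^d$, as in \cite{ep}. At a date $t_0\in(0,T)$, the efforts made on $[0,t_0]$ become known to all the Agents. The Principal does not learn them, and the contract is still a function of $X$ alone.

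\begin{Definition}
A review equilibrium consists of an admissible profile on $[0,t_0]$ and of a measurable rule which assigns, to every history of outputs and efforts on $[0,t_0]$, a regular equilibrium of the remaining game. Given this rule, no Agent may gain by changing his effort on $[0,t_0]$.
\end{Definition}

Punishments must therefore be equilibria themselves. Let $V^{\rm peer}$ be the supremum of $J_P$ over contracts and review equilibria with $J_i\geq0$ for all $i$. The first-best surplus per unit of time is
$$\beta^{FB}:=\frac12\sum_ip\cdot K_ip-\frac{R_0}2|p|^2,\qquad\frac1{R_0}:=\frac1{R_P}+\sum_i\frac1{R_i}.$$

\begin{Theorem}\label{th:peer}
Let $H=\R^d$ and let Assumption \ref{ass:A} hold. Then
$$V^{\rm peer}=t_0\beta^{FB}+(T-t_0)\beta^\star.$$
\end{Theorem}

\begin{proof}
{\bf Step 1: upper bound.} Apply \eqref{eq:loss} to the remaining game. It shows that the conditional certainty equivalents at $t_0$ of the $N+1$ parties add up to at most
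$$p\cdot X_{t_0}-\frac12\sum_i\int_0^{t_0}|a^i_t|^2dt+(T-t_0)\beta^\star\leq p\cdot W^a_{t_0}+\frac{t_0}2\sum_ip\cdot K_ip+(T-t_0)\beta^\star.$$
By H\"older's inequality, $J_P+\sum_iJ_i$ is at most the certainty equivalent of the right-hand side for the risk aversion $R_0$. This is the announced value.

\vspace{0.5em}
{\bf Step 2: lower bound.} Recommend the efforts $a^i:=B_i^\top p$ on $[0,t_0]$, and put $\hat z^i:=R_0p/R_i$. Choose $c\in\R^N$ so that, under these efforts, $c^i+\hat z^i\cdot X_{t_0}-\frac{t_0}2|a^i|^2$ has certainty equivalent $0$ for Agent $i$. Run the scheme $\Phi$ of Theorem \ref{th:fine} on $[t_0,t_0+\delta]$, and offer
$$\xi:=-\gamma^\top X_T+c+\hat z^\top X_{t_0}+\eps\1+\Phi+\int_{t_0+\delta}^T\big((z^\star)^\top dX_t-f(z^\star)dt\big).$$
The Agents play the value $-\eps\1$ of $\Phi$ if all of them have followed the recommendation at almost every time, and the value $-r\1$ otherwise. After $t_0+\delta$ they use $Z=z^\star$. Both continuations are regular equilibria, by Lemma \ref{lem:verif}.

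Let Agent $i$ play $\alpha$ on $[0,t_0]$, and let $A$ be the event that $\alpha\neq a^i$ on a set of times of positive measure. His conditional certainty equivalent at $t_0$ is
$$\hat z^i\cdot W^\alpha_{t_0}+\frac{R_it_0}2|\hat z^i|^2+\int_0^{t_0}\Big(\hat z^i\cdot B_i(\alpha_t-a^i)-\frac{|\alpha_t|^2-|a^i|^2}2\Big)dt-(r-\eps)1_A.$$
The integral vanishes outside $A$, and is at most $\frac{t_0}2|B_i^\top(p-\hat z^i)|^2$. For $r$ large, the last two terms thus have a non-positive sum. The first two have certainty equivalent $0$. We therefore have a review equilibrium with $J_i=0$.

The part of the Principal's payoff which accrues on $[0,t_0]$ has certainty equivalent $t_0\beta^{FB}$. She can only gain from $\Phi\leq0$, and the cumulative drift of $X$ on $[t_0,t_0+\delta]$ is at most $C\sqrt\delta$, with $C$ independent of $\delta$. Hence
$$J_P\geq t_0\beta^{FB}+(T-t_0-\delta)\beta^\star-N\eps-C\sqrt\delta-\frac{R_P}2|p|^2\delta.$$
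Let $\delta\to0$, and then $\eps\to0$.
\end{proof}

\section{The second-best problem with unverifiable outputs}\label{sec:second}

We return to hidden efforts and to a general subspace $H$.

\subsection{Linear contracts}

Define
$$\beta^{\rm lin}:=\max\{\beta(z):\ \Pi^\perp z=\Pi^\perp\gamma\}.$$
We have $\beta^{\rm lin}<\beta^\star$ unless $\Pi^\perp z^\star=\Pi^\perp\gamma$, that is, unless the optimal contract of \cite{ep} is verifiable.

\begin{Proposition}\label{prop:lin}
Let a verifiable contract have a regular equilibrium $(y,Z)$ with $Z$ bounded. Then it has no other regular equilibrium, and $J_P\leq T\beta^{\rm lin}-\1\cdot y$. A linear contract attains this bound with $y=0$.
\end{Proposition}

\begin{proof}
The pair $(Y-\gamma^\top X,Z-\gamma)$ solves a BSDE with terminal condition $\xi$, whose generator can be taken to be a Lipschitz truncation of $f(\gamma+\cdot)$. Lipschitz BSDEs have unique square-integrable solutions \cite{pp}, and this one can be solved in the filtration of $\Pi X$. Hence $\Pi^\perp Z=\Pi^\perp\gamma$, and \eqref{eq:JP} gives the bound. A constant $Z$ attains it.

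Let $(y',Z')$ be another regular equilibrium, and put $\delta Z:=Z'-Z$. We can write
$$f^i(Z')-f^i(Z)=\delta Z^i\cdot\vartheta^i+Z^i\cdot\sum_jK_j\delta Z^j,\qquad\text{with }\vartheta^i\in\BMO.$$
Let $\P^i$ be the measure under which $X$ has drift $\vartheta^i$. Taking conditional variances in the difference of the two equations gives, for stopping times $\tau\geq T-\delta$,
$$\E^{\P^i}\Big[\int_\tau^T|\delta Z^i_t|^2dt\,\Big|\,\Fc_\tau\Big]\leq C\delta\,\E^{\P^i}\Big[\int_\tau^T|\delta Z_t|^2dt\,\Big|\,\Fc_\tau\Big].$$
The $\BMO$ norms under $\P$ and $\P^i$ are equivalent. So $\delta Z=0$ on $[T-\delta,T]$ for a small $\delta>0$, and we iterate with the same $\delta$.
\end{proof}

\subsection{One contract for all wages}

\begin{Assumption}\label{ass:B}
There is a unit vector $h'\in H$ such that $\Lambda:=\sum_i\lambda_i(h')>1/2$.
\end{Assumption}

The vector $h'$ may be equal to $h$. Under this assumption, the Agents can steer the verifiable signal to indicate the wages which are due, and the fine makes them do so correctly.

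\begin{Lemma}\label{lem:univ}
Let Assumptions \ref{ass:A} and \ref{ass:B} hold, and let $R>0$. There is a constant $C$ such that, for every $r\geq2$, some scheme $\Xi$ with set of values $[-r,r]^N$ satisfies
$$\E^{\P^y}\big[e^{R\,\1\cdot(\Xi-y)}\big]\leq r^C,\qquad y\in[-r,r]^N.$$
Here $\P^y$ is the measure induced by the efforts $B_i^\top(Z^y)^i$.
\end{Lemma}

\begin{proof}
We use \eqref{eq:U} for the direction $h'$, with the corresponding $S$ and $\theta_i$, and we put $\omega:=2\Lambda-1>0$. Let $\mathcal N:=\mathbb Z^N\cap[-r',r']^N$ have $n$ elements. We take $r':=C_1r$, with $C_1$ independent of $r$ and so large that
$$r'\geq r+2+\frac{\log n}{\omega\min_i\theta_i}.$$
Divide the line into $n$ intervals, indexed by $\mathcal N$, which have equal probability for $S_{1/2}$ under $\P$. Let $\nu$ be the index of the interval containing $S_{1/2}$. Set $\Xi:=\nu+\Phi$, where $\Phi\leq0$ is the scheme of Theorem \ref{th:fine}, run on $[1/2,1]$, with set of values $[-r'',-1]^N$. The number $r''$ is chosen below.

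Fix $\upsilon_-\geq\max\big(2RNr',(2r'+1)\max_i\theta_i\big)$, and define $\upsilon_+\in[0,\omega^{-1}\log n]$ by
$$e^{\omega\upsilon_+}+(n-1)e^{-\omega\upsilon_-}=n.$$
For $y\in[-r,r]^N$, let $\nu(y)\in\mathcal N$ have coordinates $\lceil y^i+\upsilon_+/\theta_i\rceil+1$. Let $e^{\omega\upsilon_t}$ be the $\P$-martingale on $[0,1/2]$ such that $\upsilon_{1/2}=\upsilon_+$ on $\{\nu=\nu(y)\}$ and $\upsilon_{1/2}=-\upsilon_-$ elsewhere. Then
$$\upsilon_0=0,\qquad d\upsilon_t=\zeta_tdS_t-\frac\omega2\zeta_t^2dt$$
for a scalar process $\zeta$. This is \eqref{eq:U} with all the $\zeta^i$ equal to $\zeta$. Thus $Y^i_t:=y^i+\upsilon_t/\theta_i$ solves \eqref{eq:Y}, and the required bounds hold as in Lemma \ref{lem:gate}.

By our choices, $Y_{1/2}-\nu$ is bounded and at most $-\1$. For $r''$ large it is a value of $\Phi$. Playing this value on $[1/2,1]$ gives $Y_1=\Xi$.

Finally, $e^{-\upsilon}$ is a bounded $\P^y$-martingale, so $\P^y[\nu\neq\nu(y)]\leq e^{-\upsilon_-}$. Since $\Phi\leq0$ and $\nu(y)-y\leq(C\log r)\1$,
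$$\E^{\P^y}\big[e^{R\,\1\cdot(\Xi-y)}\big]\leq e^{R\,\1\cdot(\nu(y)-y)}+e^{2RNr'-\upsilon_-}\leq r^C.\qedhere$$
\end{proof}

\subsection{Solving the Principal problem}

\begin{Theorem}\label{th:main}
There are constants $c,C>0$, independent of $T\geq2$, for which the following holds.
\begin{itemize}
\item[$(i)$] Under Assumptions \ref{ass:A} and \ref{ass:B},
$$T\beta^\star-C\log T\leq V(T)\leq T\beta^\star.$$
The lower bound is achieved by a contract which has exponential moments of all orders under $\P$ and depends only on the increments of $\Pi X$ over $[T-1,T]$.
\item[$(ii)$] If $\beta^{\rm lin}<\beta^\star$, then $V(T)\leq T\beta^\star-c\log T+C$.
\end{itemize}
\end{Theorem}

\begin{proof}
For $(i)$, the Agents behave as under the optimal contract of \cite{ep}, and are paid through $\Xi$. Their comparisons $\gamma^\top X$ do not stop while $\Xi$ runs, and the Principal cannot cancel them. We absorb the resulting error with a sequence of smaller and smaller schemes.

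\vspace{0.5em}
{\bf Step 1: small schemes.} We use the direction $h$ again. For $0<\mu<1$, the continuous map $v\mapsto m_\mu(0,v)$ is injective on $\R^N\setminus\{0\}$. Indeed, in the coordinates $(e^{-u^i})_i$, the image of $v$ lies strictly between $\1$ and $(e^{-v^i})_i$ on the segment joining them. It therefore determines the ray from $\1$ which contains this segment. Along the ray, the integral of $e^{2\lambda\cdot u}$ up to the image is $\mu$ times the integral up to $v$, and this determines $v$. By invariance of domain, the map is open and has a continuous inverse.

Fix a scheme $\Phi\leq0$ with set of values $[-2,-1]^N$. For $n\geq1$, precede it by an event $A_n$ of probability $2^{-n}$. By the above, the values of $1_{A_n}\Phi$ contain a closed ball with centre $c_n$ and radius $\eps_n\in(0,2^{-n}]$. As $w\circ F^{-1}$ is Lipschitz, $|c_n|\leq C2^{-n}$. Thus
$$\xi_n:=1_{A_n}\Phi-c_n\leq C2^{-n}\1$$
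is a scheme whose set of values is the ball with centre $0$ and radius $\eps_n$. Its three bounds are uniform in $n$. Moreover $\E\int|Z_t|^2dt\leq C2^{-n}$ for each value, because $1_{A_n}$ has variance at most $2^{-n}$ and $\Phi$ runs only on $A_n$.

\vspace{0.5em}
{\bf Step 2: the contract and the equilibrium.} Let $\tau:=\inf\{t:|X_t|\geq T^2\}\wedge(T-1)$. Put $Z':=z^\star$ up to $\tau$, and $Z':=\gamma$ afterwards. The vector
$$\eta_0:=Y^{0,Z'}_{T-1}-\gamma^\top X_{T-1}-f(\gamma)=(z^\star-\gamma)^\top X_\tau-\tau f(z^\star)-(T-\tau)f(\gamma)$$
lies in $[-r,r]^N$, with $r=CT^2$. Let $\xi_0:=\Xi$ be given by Lemma \ref{lem:univ} for this $r$ and for $R=2R_P$.

The map $\mathcal Lz:=f(\gamma+z)-f(\gamma)-f(z)$ is linear. Choose consecutive deterministic intervals $I_0,I_1,\dots$ in $[T-1,T]$, and run $\xi_n$ on $I_n$. We take $I_n$ so short that, for every value, the integrand $Z''$ of $\xi_n$ satisfies
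$$\int_{I_n}|Z''_t|dt\leq2^{-n-1},\qquad\Big|\int_{I_n}\mathcal LZ''_tdt\Big|\leq\eps_{n+1}.$$
Define $Z''$ on $I_n$ by playing the value $\eta_n$, where $\eta_{n+1}:=-\int_{I_n}\mathcal LZ''_tdt$. Put $Z'':=0$ outside these intervals. By the summable bounds of Step 1, $Z''\in\BMO$.

Let $Z:=Z'+Z''$. The increment of $Y^{0,Z''}$ over $I_n$ is $\xi_n-\eta_n$, so that
$$Y^{0,Z}_T-\gamma^\top X_T=\eta_0+\sum_{n\geq0}(\xi_n-\eta_n+\eta_{n+1})=\sum_{n\geq0}\xi_n=:\xi.$$
The contract $\xi$ is verifiable. The events $A_n$ are independent with summable probabilities, so the series converges and $\xi$ has all exponential moments. The oscillation of $Y^{0,Z''}$ on $I_n$ is bounded uniformly in $n$, and $\xi_n-\eta_n\leq C2^{-n}\1$ for $n\geq1$. Lemma \ref{lem:verif} therefore shows that $(0,Z)$ is a regular equilibrium of $\xi$.

\vspace{0.5em}
{\bf Step 3: the payoff of the Principal.} Work conditionally on $\Fc_{T-1}$. Let $\P''$ be the measure under which $X$ has drift $\sum_jK_jZ''^j$ on $[T-1,T]$, and let $\mathcal G$ be the increment of its Brownian motion over this interval. The density of $\P^a$ with respect to $\P''$ is at most $e^{k\cdot\mathcal G}$, where $k:=\sum_jK_j\gamma^j$. We also have $|X_T-X_{T-1}-\mathcal G|\leq C$ and $\1\cdot(\xi-\Xi)\leq C$, with $C$ independent of $T$. The Cauchy--Schwarz inequality and Lemma \ref{lem:univ} give
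$$\E^{\P^a}\Big[e^{-R_P\left(\pi\cdot(X_T-X_{T-1})-\1\cdot(\xi-\eta_0)\right)}\,\Big|\,\Fc_{T-1}\Big]\leq T^C.$$
Applying \eqref{eq:JP} on $[0,T-1]$, we deduce
$$e^{-R_PJ_P}\leq T^C\,\widehat\E\Big[e^{-R_P\int_0^{T-1}\beta(Z'_t)dt}\Big]\leq T^Ce^{-R_P(T-1)\beta^\star}\big(1+e^{CT}\,\widehat\P[\tau<T-1]\big).$$
Under $\widehat\P$, the process $X$ has a constant drift until $\tau$. Hence $\widehat\P[\tau<T-1]\leq Ce^{-cT^3}$. Together with \eqref{eq:loss}, this proves $(i)$.

\vspace{0.5em}
{\bf Step 4: proof of $(ii)$.} Choose $i$ such that $g:=\Pi^\perp((z^\star)^i-\gamma^i)\neq0$. Let $(y,Z)$ be a regular equilibrium of a verifiable contract $\xi$, and put $\delta Z:=Z-z^\star$. The random variable
$$\psi:=\xi^i-y^i+Tf^i(z^\star)-((z^\star)^i-\gamma^i)\cdot\Pi X_T$$
is a function of the path of $\Pi X$. By \eqref{eq:Y},
$$\psi=g\cdot X_T+\int_0^T\delta Z^i_t\cdot d\widehat W_t+\int_0^T\big(\delta Z^i_t\cdot\hat b(Z_t)-f^i(Z_t)+f^i(z^\star)\big)dt.$$
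The last integrand is $l(\delta Z_t)+O(|\delta Z_t|^2)$ for a linear form $l$. Put $Q_t:=g\cdot X_t+\int_0^tl(\delta Z_s)ds$. With $\ell$ as in \eqref{eq:loss}, we get $\widehat\E|\psi-Q_T|\leq C_2(1+\ell)$ for a constant $C_2$. The event
$$A:=\{|\psi-Q_T|\leq2C_2(1+\ell)\}$$
thus has $\widehat\P$-probability at least $1/2$.

Under $\widehat\P$, the process $(\Pi X,Q/|g|)$ is a standard Brownian motion in $H\times\R$ plus a drift, and this drift is within $C|\delta Z_t|$ of a constant vector. Its law therefore has entropy at most $C\ell$ with respect to the law $\Q'$ of Brownian motion with that constant drift. Under $\Q'$, the variable $Q_T$ is Gaussian with variance $|g|^2T$ and is independent of $\psi$. Hence $\Q'[A]\leq C(1+\ell)/\sqrt T$. By \eqref{eq:ent},
$$\frac12\log\frac{\sqrt T}{C(1+\ell)}\leq C\ell+\log2.$$
It follows that $\ell\geq c\log T-C$, and \eqref{eq:loss} concludes the proof.
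\end{proof}

\subsection{The threshold for the piece rates}

The constant $1/2$ in Assumption \ref{ass:B} cannot be replaced by a smaller one.

\begin{Proposition}\label{prop:sharp}
Let $K_i=\kappa I$ with $\kappa>0$ and $R_i=R$ for all $i$, and let $\pi\in H$. Put $\Lambda:=N\kappa/(\kappa+R)$, and assume that
$$\Lambda<\frac12,\qquad\Lambda^2|\Pi p|^2<(1-2\Lambda)|\Pi^\perp p|^2.$$
Then Assumption \ref{ass:A} holds, and $V(T)\leq T(\beta^\star-c)$ for some $c>0$ and all $T$.
\end{Proposition}

\begin{proof}
Assumption \ref{ass:A} holds because every piece rate equals $\Lambda/N$. Put $\varsigma:=\kappa(1-2\Lambda)/\Lambda>0$ and $g:=\Pi^\perp p=\Pi^\perp\bar\gamma$. We have
$$\1\cdot f(z)=\kappa|\bar z|^2-\frac{\kappa+R}2\sum_i|z^i|^2\leq-\frac\varsigma2|\bar z|^2,$$
with equality when the columns of $z$ are equal. For a regular equilibrium of a verifiable contract with $y\geq0$, this gives $\E^\P[e^{-\varsigma\1\cdot Y_T}]\leq1$.

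The variable $\psi:=\1\cdot Y_T-g\cdot X_T$ is a function of $\Pi X$, so it is independent of $g\cdot X_T$ under $\P$. Thus $\log\E^\P[e^{-\varsigma\psi}]\leq-\varsigma^2|g|^2T/2$. Apply \eqref{eq:ent} to $-\varsigma\psi$ and to the laws of $\Pi X$ under $\widehat\P$ and $\P$, and compute $\widehat\E[\psi]$ from \eqref{eq:Y}. We obtain
$$\1\cdot y+\widehat\E\int_0^T\mathcal Q(Z_t)dt\geq0,\qquad\mathcal Q(z):=(\bar z-g)\cdot\hat b(z)-\1\cdot f(z)+\frac{|\Pi\hat b(z)|^2}{2\varsigma}-\frac\varsigma2|g|^2.$$
The first-order conditions for $\beta$ give $(z^\star)^i=\alpha p/N$, where $\alpha:=(\kappa+R_P)/(\kappa/\Lambda+R_P)<1$. They also give $\hat b(z^\star)=(\kappa(1-\alpha)-\varsigma\alpha)p$. Substituting,
$$\mathcal Q(z^\star)=\frac{\kappa(1-\alpha)^2}2\Big(\frac\Lambda{1-2\Lambda}|\Pi p|^2-\frac1\Lambda|g|^2\Big)<0.$$
Since $\mathcal Q$ is a quadratic polynomial, $\mathcal Q(z)\leq\frac12\mathcal Q(z^\star)+C|z-z^\star|^2$. Therefore $\1\cdot y+C\ell\geq T|\mathcal Q(z^\star)|/2$, and we conclude by \eqref{eq:loss}.
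\end{proof}

\subsection{Two benchmark cases}

Let $d=N$, let project $i$ have value $\sigma X^i$, and let only total output be verifiable. Thus $\pi=\sigma\1$ and $H=\R\1$. Adding a drift $x$ to a project costs $kx^2/2$, and all Agents have risk aversion $R$. Put $\rho:=Rk\sigma^2$.

\vspace{0.5em}
\noindent{\bf A team.} Let each Agent work only on his own project, and let $\gamma=0$. Then $K_i=\mathbf e_i\mathbf e_i^\top/(k\sigma^2)$, and every piece rate equals $1/(1+N\rho)$. Both assumptions hold when $1/N<\rho<2-1/N$. As $R_P\to0$,
$$\beta^{\rm lin}\longrightarrow\frac N{2k(1+N\rho)},\qquad\beta^\star\longrightarrow\frac N{2k(1+\rho)}.$$
In this limit, the surplus rate under linear contracts stays bounded as the team grows. The long-run rate $\beta^\star$ reached in Theorem \ref{th:main} is proportional to $N$.

\vspace{0.5em}
\noindent{\bf Competitive Agents.} Let each Agent be able to help or hinder every project, so that $K_i=I/(k\sigma^2)$ and $\Lambda=N/(1+\rho)$. As in \cite{ep}, let Agent $i$ enjoy $c_i$ times the difference between his project and the average of the others. Then $\Pi p=\sigma\1$, and the $i$th coordinate of $\Pi^\perp p$ is $\sigma(c_i-\frac1{N-1}\sum_{j\neq i}c_j)$.

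If $1<\rho<2N-1$, the loss from verifying only total output is $O(\log T)$, whatever the indices $c_i$. If $\rho>2N-1$, it is of order $T$ as soon as these indices are sufficiently dispersed.

\subsection{Economic interpretation}

In the equilibrium of Theorem \ref{th:main}, the Agents keep track of what each of them would have earned under the optimal contract of \cite{ep}. At the end, they move the verifiable signal so as to indicate these amounts. The logarithmic loss is the price of passing, through a noisy signal, a number whose range grows like a power of $T$. A wrong indication is followed by a bad equilibrium of the fine. The Principal never learns who moved the signal.

\vspace{0.5em}
The argument has three limits. It uses large fines and unbounded efforts, and Proposition \ref{prop:lin} shows that unbounded sensitivities cannot be avoided. It also relies on the Principal selecting the equilibrium. In \cite{ep} the Agents first rank the equilibria and the Principal only breaks ties, and Li, Zhang and Zhu \cite{lzz} study the selection which is worst for her. We claim nothing for these rules: left to themselves, our Agents would prefer the largest values of $\Xi$. Finally, we have determined neither the constant in front of $\log T$, nor the long-run value of the Principal when Assumption \ref{ass:B} fails.

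\end{document}
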